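\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\res}{\operatorname{res}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Simplified Analysis of Damped Finito\\ under Without-replacement Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incremental method that visits every sample once per epoch works with stale information, and its analysis has to account for this. Huang, Yuan, Mao and Yin showed that one such method, Prox-DFinito, converges at the rate $O(1/k)$ on composite convex problems, with a constant that depends explicitly on the cyclic order. We give a short proof of this theorem, with the same assumptions, step-sizes and constant.

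The proof rests on one scalar inequality. Summing it handles cyclic sampling, taking its expectation handles random reshuffling, and a factor carried along with it gives the linear rates under strong convexity. We also point out a gap in the published proof of the companion result for convex problems under random reshuffling. We prove that bound as stated for step-sizes up to $1/L$, and on average over the epochs for step-sizes up to $2/L$.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ F(x)+r(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the $f_i$ are smooth and convex, and $r$ is closed, proper and convex. We assume that a minimizer $x^\star$ exists.

Finito/MISO \cite{finito,miso} solves such problems by storing one vector per sample and refreshing one of them per iteration. Huang, Yuan, Mao and Yin \cite{hymy} introduced a proximal version, Prox-DFinito, that is damped at the end of each epoch. Their main theorem \cite[Theorem 1]{hymy} bounds the optimality residual of the last iterate under any fixed cyclic order, without strong convexity. Their optimal ordering and their sample-size-independent complexity are both read off from this bound. Two companion theorems treat random reshuffling and strongly convex costs.

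The proofs in \cite{hymy} follow the whole stored table through an epoch, and change the norm at every iteration. This calls for $n$ rotated norms under cyclic sampling, and for a product of $n$ random matrices under reshuffling. However, each entry of the table is written only once per epoch. It is enough to bound that entry when it is written, and then to count how often it is read. Table \ref{tab:compare} shows what this saves.

\begin{table}[t]
\caption{The steps of the analysis in \cite{hymy} and in this paper.}\label{tab:compare}
\vspace{1mm}
\centering\small
\begin{tabular}{p{3.5cm}p{6.3cm}p{4.2cm}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{hymy}} & \textbf{Proof here}\\
\midrule
Cyclic epoch & chain of $n$ rotated norms (App.~C.1) & sum of \eqref{eq:key}\\
Reshuffled epoch & binomial expansion of a product of $n$ random weight matrices (App.~D.1) & expectation of \eqref{eq:key}\\
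Strong convexity & both arguments repeated with remainder terms (App.~E) & the factor $q$ in \eqref{eq:key}\\
Optimality residual & damped recursion unrolled, then estimated for each sampling rule (App.~C.3, D.2) & triangle inequality, once for all orders\\
Cyclic $O(1/k)$ decay & Krasnosel'ski\u{\i}--Mann argument (App.~C.2) & the same argument\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main results}
Our theorems are numbered as in \cite{hymy}, and no result of that paper is used to prove them.
\begin{itemize}
\item We prove the main theorem (Theorem \ref{thm:cyc}) at full strength. The argument takes three short paragraphs in Appendix \ref{app:cyc}. A few more lines give the strongly convex rates (Theorem \ref{thm:sc}), also at full strength, for cyclic sampling, shuffling-once and random reshuffling.
\item For convex problems under random reshuffling (Theorem \ref{thm:rr}), the argument indicated in \cite{hymy} needs a monotonicity property that is false; see Sec.~\ref{sec:compare}. Our short argument gives the claimed bound on average over the epochs, for all step-sizes $\alpha\le 2/L$. A separate argument gives it for the last iterate when $\alpha\le1/L$. We do not prove the last-iterate reshuffling bound for $1/L<\alpha\le 2/L$.
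\end{itemize}

\subsection{Other related works}
The closest work is \cite{hymy}, and we know of no other proof of its main theorem. We keep its order-specific norm and its view of an epoch as one step of a Krasnosel'ski\u{\i}--Mann iteration. The residual estimate for that iteration is classical (see \cite[Theorem 1]{dy} and the references there), and we include its proof. Our inequality \eqref{eq:key} is a squared, two-trajectory form of \cite[Lemma 1]{diag}, which bounds the error of undamped cyclic Finito by a multiple of the mean of the previous $n$ errors. That work treats smooth, strongly convex problems.

Latafat, Themelis and Patrinos \cite{ltp} showed that undamped Finito/MISO with $\alpha<1/L$ decreases an envelope function under any sampling order. Appendix \ref{app:last} uses the same idea, with a potential that is convex in the stored vectors and is therefore compatible with damping. Other variance-reduced methods with shuffling are analyzed in \cite{msr,medyakov}.

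\subsection{Notations}
A \emph{table} is a vector $\z=(z_1,\dots,z_n)\in\RR^{nd}$. Its mean is $\bar z=\frac1n\sum_i z_i$, and $\|\z\|^2=\sum_i\|z_i\|^2$. We write
\[
\prox_{\alpha r}(y)=\arg\min_x\big\{\alpha r(x)+\tfrac12\|x-y\|^2\big\},\qquad
\res(x)=\min_{g\in\partial r(x)}\|\nabla F(x)+g\|.
\]
The index $k$ counts epochs, so our $\z^k$ and $x^k$ are the $\z^{kn}$ and $x^{kn}$ of \cite{hymy}.

\smallskip\noindent
\textbf{Sampling orders.} Epoch $k$ visits the samples according to a permutation $\pi_k$ of $\{1,\dots,n\}$. Under \emph{cyclic sampling}, every $\pi_k$ equals a given $\pi$. Under \emph{shuffling-once}, this $\pi$ is drawn uniformly at the start. Under \emph{random reshuffling}, the $\pi_k$ are independent and uniform.

\section{The Prox-DFinito Method}
\subsection{Epoch-wise formulation}
Fix a step-size $\alpha>0$, a damping parameter $\theta\in(0,1)$ and a table $\z^0$. Let
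\[
G_i=(I-\alpha\nabla f_i)\circ\prox_{\alpha r}.
\]
When the method visits sample $i$, it overwrites entry $i$ with the value of $G_i$ at the current mean of the table. A pass in the order $\pi$ thus turns $\z$ into the table $\w=\cT_\pi\z$ given by
\begin{equation}\label{eq:pass}
w_{\pi(j)}=G_{\pi(j)}(y_j),\qquad
y_j=\frac1n\Big(\sum_{i<j}w_{\pi(i)}+\sum_{i\ge j}z_{\pi(i)}\Big),\qquad j=1,\dots,n.
\end{equation}
An epoch of Prox-DFinito is a pass followed by damping:
\[
\w^k=\cT_{\pi_k}\z^k,\qquad \bd^k=\w^k-\z^k,\qquad \z^{k+1}=\z^k+\theta\bd^k .
\]
The output after $k$ epochs is $x^k=\prox_{\alpha r}(\bar z^k)$.

Suppose that $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. Then \cite[Theorems 2.1.5 and 2.1.12]{nesterov}
\[
(\mu+L)\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\ge\mu L\|x-x'\|^2+\|\nabla f_i(x)-\nabla f_i(x')\|^2 .
\]
Since $\prox_{\alpha r}$ is non-expansive, expanding the square gives, for $\alpha\le 2/(\mu+L)$, the standard bound
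\begin{equation}\label{eq:lip}
\|G_i(y)-G_i(y')\|^2\le q\,\|y-y'\|^2,\qquad q=1-\frac{2\alpha\mu L}{\mu+L}\in[0,1].
\end{equation}

\subsection{Optimality condition}
Recall that $x=\prox_{\alpha r}(y)$ exactly when $y-x\in\alpha\,\partial r(x)$. Put $z_i^\star=x^\star-\alpha\nabla f_i(x^\star)$. Since $-\nabla F(x^\star)\in\partial r(x^\star)$, we have $\prox_{\alpha r}(\bar z^\star)=x^\star$ and $G_i(\bar z^\star)=z_i^\star$. Hence $\cT_\pi\z^\star=\z^\star$ for every $\pi$. In any norm induced by an inner product, the distance to this table satisfies
\begin{equation}\label{eq:damp}
\|\z^{k+1}-\z^\star\|^2=(1-\theta)\|\z^k-\z^\star\|^2+\theta\|\w^k-\z^\star\|^2-\theta(1-\theta)\|\bd^k\|^2 .
\end{equation}

\subsection{The order-specific norm}
The cyclic rates of \cite{hymy} are stated in the norm $\|\z\|_\pi^2=\sum_{j=1}^n\frac jn\|z_{\pi(j)}\|^2$. By the Cauchy--Schwarz inequality and $\sum_{j\le n}1/j\le\log(n)+1$,
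\begin{equation}\label{eq:cs}
\Big(\frac1n\sum_{i=1}^n\|z_i\|\Big)^2\le\frac{\log(n)+1}{n}\,\|\z\|_\pi^2 .
\end{equation}

\section{Convergence Analysis}
We begin with convex costs. The lemmas are stated for a general $q$, so that they also cover strongly convex costs.

\subsection{The convex scenario}
\begin{assumption}[Convex]\label{asp:c}
The functions $f_1,\dots,f_n$ are convex and $L$-smooth.
\end{assumption}
In this scenario \eqref{eq:lip} holds with $q=1$ whenever $\alpha\le2/L$.

\smallskip\noindent
\textbf{Cyclic sampling and shuffling-once.} We need two facts about a single pass. The first is that it inherits the Lipschitz constant of the maps $G_i$.

\begin{lemma}\label{lem:cyc}
If \eqref{eq:lip} holds, then for every order $\pi$ and all tables $\bu,\bv$ (proof in Appendix \ref{app:lem1}),
\[
\|\cT_\pi\bu-\cT_\pi\bv\|_\pi^2\le q\,\|\bu-\bv\|_\pi^2 .
\]
\end{lemma}

The second is that a table which moves little during a pass yields a nearly stationary point.

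\begin{lemma}\label{lem:res}
If \eqref{eq:lip} holds, then for every order $\pi$ and table $\z$, with $\bd=\cT_\pi\z-\z$ (proof in Appendix \ref{app:lem2}),
\[
\alpha\,\res\big(\prox_{\alpha r}(\bar z)\big)\le\frac1n\sum_{j=1}^n\Big(2-\frac jn\Big)\|\delta_{\pi(j)}\| .
\]
\end{lemma}

Together they give the main theorem.

\begin{theorem}\label{thm:cyc}
Let Assumption \ref{asp:c} hold and let $0<\alpha\le2/L$. Under cyclic sampling with order $\pi$, for every $k\ge0$ (proof in Appendix \ref{app:thm1}),
\[
\min_{g\in\partial r(x^k)}\|\nabla F(x^k)+g\|^2\le\frac{CL^2}{(k+1)\theta(1-\theta)},\qquad
C=\Big(\frac{2}{\alpha L}\Big)^2\,\frac{\log(n)+1}{n}\,\|\z^0-\z^\star\|_\pi^2 .
\]
\end{theorem}

\begin{remark}\label{rem:so}
For a uniform $\pi$ we have $\EE\|\z^0-\z^\star\|_\pi^2=\frac{n+1}{2n}\|\z^0-\z^\star\|^2$. Substituting this into $C$ gives the bound of \cite{hymy} for shuffling-once.
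\end{remark}

\noindent
\textbf{Random reshuffling.} When the order is random, no weights are needed.

\begin{lemma}\label{lem:rr}
If \eqref{eq:lip} holds and $\pi$ is uniform, then for all fixed tables $\bu,\bv$ and every $j$ (proof in Appendix \ref{app:lem3}),
\[
\EE\,\|(\cT_\pi\bu-\cT_\pi\bv)_{\pi(j)}\|^2\le\frac qn\|\bu-\bv\|^2 .
\]
In particular, $\EE\|\cT_\pi\bu-\cT_\pi\bv\|^2\le q\|\bu-\bv\|^2$.
\end{lemma}

\begin{theorem}\label{thm:rr}
Let Assumption \ref{asp:c} hold, and put
\[
B_k=\frac{CL^2}{(k+1)\theta(1-\theta)},\qquad C=\Big(\frac{5}{3\alpha L}\Big)^2\,\frac1n\,\|\z^0-\z^\star\|^2 .
\]
Under random reshuffling, the following hold for every $k\ge0$ (proofs in Appendices \ref{app:thm2} and \ref{app:last}).
\begin{enumerate}
\item[(a)] If $0<\alpha\le2/L$, then $\frac1{k+1}\sum_{\ell=0}^k\EE\,\res(x^\ell)^2\le\frac{21}{25}B_k$.
\item[(b)] If $0<\alpha\le1/L$, then $\EE\,\res(x^k)^2\le B_k$.
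\end{enumerate}
\end{theorem}
Either part yields the gradient complexity reported in \cite[Table 1]{hymy}. For part (a), one returns the output of a uniformly chosen epoch.

\subsection{The strongly convex scenario}
\begin{assumption}[Strongly convex]\label{asp:sc}
The functions $f_1,\dots,f_n$ are $\mu$-strongly convex and $L$-smooth.
\end{assumption}

\begin{theorem}\label{thm:sc}
Let Assumption \ref{asp:sc} hold and let $0<\alpha\le2/(\mu+L)$. For every $k\ge0$ (proof in Appendix \ref{app:thm3}),
\[
(\EE)\,\|x^k-x^\star\|^2\le\Big(1-\frac{2\theta\alpha\mu L}{\mu+L}\Big)^kC .
\]
Here $C=\frac{\log(n)+1}{n}\|\z^0-\z^\star\|_\pi^2$ under cyclic sampling with order $\pi$. Under random reshuffling the bound holds in expectation, with $C=\frac1n\|\z^0-\z^\star\|^2$.
\end{theorem}
The rate for shuffling-once follows as in Remark \ref{rem:so}.

\subsection{Comparison with the existing analysis}\label{sec:compare}
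\textbf{Scope.} Theorems \ref{thm:cyc} and \ref{thm:sc} coincide with their counterparts in \cite{hymy}. The weights $j/n$, which are chosen in advance there, appear here as the outcome of a count.

\smallskip\noindent
\textbf{The last iterate under reshuffling.} Theorem 2 of \cite{hymy} asserts our Theorem \ref{thm:rr}(b) for all $\alpha\le2/L$. Its proof relies on an $O(1/k)$ bound for $\EE\|\bd^k\|^2$, which is justified by analogy with the cyclic case \cite[App.~D.2]{hymy}. The cyclic argument uses the fact that the norm of $\bd^k$ never increases, which holds because consecutive epochs apply the same map. Under reshuffling this fails, even in expectation.

To see this, take $n=2$, $d=1$, $r=0$, $\alpha=L=1$ and $\z^0=0$. Let $f_1=f_2$ be the Huber function with derivative $\max\{-1,\min\{1,x-10\}\}$, so that $G_i(y)=y+1$ for $y\le9$. Listed in the order of visit, the entries of $\bd^0$ are $1$ and $3/2$. Those of $\bd^1$ are $1+\varepsilon$ and $(3-\varepsilon)/2$, where $\varepsilon=\pm\theta/4$ with equal probability. Hence, for every $\theta\in(0,1)$,
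\[
\EE\|\bd^1\|^2=\frac{13}4+\frac{5\theta^2}{64}>\frac{13}4=\EE\|\bd^0\|^2 .
\]
The example refutes this step of the argument, not the asserted rate.

\section{Conclusion and Discussion}
The cyclic convex rate of Prox-DFinito and its linear rates all follow from one scalar inequality for the entries written during a pass. The same inequality gives the convex rate under reshuffling on average over the epochs. For the last iterate under reshuffling we used a convex potential, whose construction requires $\alpha\le1/L$. We leave open whether that bound extends to $\alpha\le2/L$.

\appendix
\section*{Appendix}

\section{Cyclic--Convex}\label{app:cyc}
\subsection{Proof of Lemma \ref{lem:cyc}}\label{app:lem1}
\begin{proof}
Let $a_j=\|(\bu-\bv)_{\pi(j)}\|^2$ and $b_j=\|(\cT_\pi\bu-\cT_\pi\bv)_{\pi(j)}\|^2$. By \eqref{eq:pass}, \eqref{eq:lip} and the convexity of $\|\cdot\|^2$, the number $b_j$ is at most $q$ times the mean of $b_1,\dots,b_{j-1},a_j,\dots,a_n$. As $q\le1$,
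\begin{equation}\label{eq:key}
n\,b_j\le\sum_{i<j}b_i+q\sum_{i\ge j}a_i .
\end{equation}
Sum over $j$. On the right, $b_i$ occurs $n-i$ times and $a_i$ occurs $i$ times. Hence $\sum_i i\,b_i\le q\sum_i i\,a_i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:res}}\label{app:lem2}
\begin{proof}
Let $x=\prox_{\alpha r}(\bar z)$ and $g=(\bar z-x)/\alpha\in\partial r(x)$. Since $z_{\pi(j)}=G_{\pi(j)}(y_j)-\delta_{\pi(j)}$,
\[
\alpha\big(\nabla F(x)+g\big)=\frac1n\sum_{i=1}^n\big(z_i-G_i(\bar z)\big)
=\frac1n\sum_{j=1}^n\Big(G_{\pi(j)}(y_j)-G_{\pi(j)}(\bar z)-\delta_{\pi(j)}\Big).
\]
We have $y_j-\bar z=\frac1n\sum_{i<j}\delta_{\pi(i)}$, so by \eqref{eq:lip} the $j$-th summand has norm at most $\frac1n\sum_{i<j}\|\delta_{\pi(i)}\|+\|\delta_{\pi(j)}\|$. In the sum of these bounds, $\|\delta_{\pi(j)}\|$ has the coefficient $\frac{n-j}{n}+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cyc}}\label{app:thm1}
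\begin{proof}
Lemma \ref{lem:cyc} gives $\|\w^k-\z^\star\|_\pi\le\|\z^k-\z^\star\|_\pi$ and $\|\w^{k+1}-\w^k\|_\pi\le\theta\|\bd^k\|_\pi$. By the first bound, \eqref{eq:damp} telescopes to
\[
\theta(1-\theta)\sum_{\ell=0}^k\|\bd^\ell\|_\pi^2\le\|\z^0-\z^\star\|_\pi^2 .
\]
By the second bound and $\bd^{k+1}=(\w^{k+1}-\w^k)+(1-\theta)\bd^k$, the terms of this sum do not increase. Lemma \ref{lem:res} and \eqref{eq:cs} now give
\[
\alpha^2\res(x^k)^2\le4\,\frac{\log(n)+1}{n}\,\|\bd^k\|_\pi^2
\le4\,\frac{\log(n)+1}{n}\cdot\frac{\|\z^0-\z^\star\|_\pi^2}{(k+1)\theta(1-\theta)} .\qedhere
\]
\end{proof}

\section{RR--Convex}
\subsection{Proof of Lemma \ref{lem:rr}}\label{app:lem3}
\begin{proof}
In \eqref{eq:key}, every $a_i$ has expectation $a=\frac1n\|\bu-\bv\|^2$. If $\EE b_i\le qa$ for all $i<j$, then $n\,\EE b_j\le(j-1)qa+(n-j+1)qa=nqa$. The claim follows by induction on $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rr}(a)}\label{app:thm2}
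\begin{proof}
Since $\pi_\ell$ is independent of $\z^\ell$, Lemma \ref{lem:rr} gives $\EE\|\w^\ell-\z^\star\|^2\le\EE\|\z^\ell-\z^\star\|^2$. So \eqref{eq:damp} telescopes to
\[
\theta(1-\theta)\sum_{\ell=0}^k\EE\|\bd^\ell\|^2\le\|\z^0-\z^\star\|^2 .
\]
Moreover, $\frac1n\sum_j(2-j/n)^2\le\int_0^1(2-t)^2\,dt=\frac73$. Lemma \ref{lem:res} and the Cauchy--Schwarz inequality therefore give $\alpha^2\res(x^\ell)^2\le\frac{7}{3n}\|\bd^\ell\|^2$. Finally, $\frac73=\frac{21}{25}\cdot\frac{25}{9}$.
\end{proof}

\section{Proof of Theorem \ref{thm:sc}}\label{app:thm3}
\begin{proof}
Under cyclic sampling, \eqref{eq:damp} and Lemma \ref{lem:cyc} show that each epoch multiplies $\|\z^k-\z^\star\|_\pi^2$ by at most $1-\theta+\theta q=1-\frac{2\theta\alpha\mu L}{\mu+L}$. Under reshuffling, Lemma \ref{lem:rr} shows the same for $\EE\|\z^k-\z^\star\|^2$. Since $\prox_{\alpha r}$ is non-expansive, $\|x^k-x^\star\|\le\frac1n\sum_i\|z_i^k-z_i^\star\|$. Square this, and apply \eqref{eq:cs} in the first case and the convexity of the square in the second.
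\end{proof}

\section{Proof of Theorem \ref{thm:rr}(b)}\label{app:last}
This appendix fills the gap described in Sec.~\ref{sec:compare} when $\alpha\le1/L$. None of the preceding proofs depends on it.

We write $\varphi^*$ for the convex conjugate. For a real-valued convex function $\varphi$ on a Euclidean space, the following are equivalent \cite[Theorem 18.15]{bc}: $\varphi$ is $1$-smooth; $\frac12\|\cdot\|^2-\varphi$ is convex; $\varphi^*-\frac12\|\cdot\|^2$ is convex. Also, a nonnegative $1$-smooth function satisfies $\|\nabla\varphi\|^2\le2\varphi$, as one gradient step shows.

\begin{proof}
\textbf{Normalization.} Replace $\z$ by $\z-\z^\star$, and replace $f_i(x)$ and $r(x)$ by
\[
\alpha\big[f_i(x^\star+x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x\rangle\big]
\quad\text{and}\quad
\alpha\big[r(x^\star+x)-r(x^\star)+\langle\nabla F(x^\star),x\rangle\big].
\]
The shifted tables follow Prox-DFinito for the new functions with step-size $1$, and $\res$ is multiplied by $\alpha$. So we may assume that $\alpha=1$ and $\z^\star=0$, that each $f_i$ is $1$-smooth, and that $f_i$ and $r$ are nonnegative and vanish at $0$. Put
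\[
P=\prox_r,\quad R(y)=y-Py+\nabla F(Py),\quad \|\bu\|_n^2=\tfrac1n\|\bu\|^2,\quad D=\|\z^0\|_n,\quad s=1-\theta .
\]
As $\res(x^k)\le\|R(\bar z^k)\|$, it suffices to prove
\begin{equation}\label{eq:goal}
\EE\|R(\bar z^k)\|^2\le\frac{25}{9}\cdot\frac{D^2}{(k+1)\theta s}.
\end{equation}

\textbf{A convex potential.} The functions $h_i=\frac12\|\cdot\|^2-f_i$ and $\psi=(r+\frac12\|\cdot\|^2)^*$ are convex and $1$-smooth, and they lie between $0$ and $\frac12\|\cdot\|^2$. Moreover, $\nabla\psi=P$ and $G_i=\nabla h_i\circ P$. Define
\[
V(\bu)=\frac1n\sum_ih_i^*(u_i)-\psi(\bar u)=\frac1n\sum_ip_i(u_i)+S(\bu),
\]
where $p_i=h_i^*-\frac12\|\cdot\|^2$ and $S(\bu)=\frac12\|\bu\|_n^2-\psi(\bar u)$. The functions $p_i$, $S$ and $V$ are convex, nonnegative and zero at the origin, and $S$ is $1$-smooth for $\|\cdot\|_n$. If $w=G_i(y)$, then $Py\in\partial h_i^*(w)$. Hence, for all $v$ and $y'$,
\begin{equation}\label{eq:two}
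h_i^*(w)\le h_i^*(v)+\langle Py,w-v\rangle-\tfrac12\|w-v\|^2,\qquad
\psi(y')\ge\psi(y)+\langle Py,y'-y\rangle .
\end{equation}

\textbf{Four estimates.} Let $\bu,\z$ be fixed tables, let $\pi$ be uniform, and let $\w=\cT_\pi\z$. We claim that
\begin{align}
\|R(y)-R(y')\|^2&\le\tfrac43\|y-y'\|^2,\label{eq:e1}\\
\|R(\bar u)\|^2&\le2V(\bu),\label{eq:e2}\\
V(\w)&\le V(\bu)+\tfrac12\|\z-\bu\|_n^2,\label{eq:e3}\\
\EE V(\w)&\le\|\z\|_n^2-\EE\|\w\|_n^2+\EE\|\w-\z\|_n^2.\label{eq:e4}
\end{align}

For \eqref{eq:e1}, let $X=Py-Py'$, $A=y-y'-X$ and $B=\nabla F(Py)-\nabla F(Py')$. Then $\langle A,X\rangle\ge0$ because $\partial r$ is monotone, and $\langle B,X-B\rangle\ge0$ because $F$ is convex and $1$-smooth. Therefore
\[
4\|A+X\|^2-3\|A+B\|^2=\|A+2X-3B\|^2+4\langle A,X\rangle+12\langle B,X-B\rangle\ge0 .
\]
(The constant can also be read off from the description in \cite{srg} of compositions of two firmly non-expansive maps.)

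In \eqref{eq:e2} and \eqref{eq:e3} we may assume $V(\bu)<\infty$. For \eqref{eq:e2}, put $u_i'=G_i(\bar u)$. By \eqref{eq:two}, $0\le V(\bu')\le V(\bu)-\frac12\|\bu-\bu'\|_n^2$, and $R(\bar u)$ is the mean of $\bu-\bu'$.

For \eqref{eq:e3}, replace the entries of $\bu$ by those of $\w$, one at a time in the order $\pi$. Let $\tilde y_j$ be the mean just before the $j$-th replacement, let $y_j$ be as in \eqref{eq:pass}, and let $i=\pi(j)$. By \eqref{eq:two}, this replacement increases $nV$ by at most
\[
\langle Py_j-P\tilde y_j,w_i-u_i\rangle-\tfrac12\|w_i-u_i\|^2\le\tfrac12\|y_j-\tilde y_j\|^2\le\tfrac12\|\z-\bu\|_n^2 ,
\]
where the last step uses $y_j-\tilde y_j=\frac1n\sum_{m\ge j}(\z-\bu)_{\pi(m)}$. Now sum over $j$.

For \eqref{eq:e4}, let $\bt_j$ be the table just before step $j$ of the pass from $\z$ to $\w$. Its mean is $y_j$. With $i=\pi(j)$, taking $v=0$ in \eqref{eq:two} gives $h_i^*(w_i)\le\frac12\|Py_j\|^2\le\psi(y_j)$, so
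\[
p_i(w_i)\le2p_i(w_i)\le2\psi(y_j)-\|w_i\|^2 .
\]
Since $S$ is nonnegative and $1$-smooth,
\[
S(\w)\le2S(\bt_j)+\|\w-\bt_j\|_n^2\le\|\bt_j\|_n^2-2\psi(y_j)+\|\w-\z\|_n^2 .
\]
Add the two bounds and average over $j$. This proves \eqref{eq:e4}, because $\EE\|\bt_j\|_n^2\le\|\z\|_n^2$ by Lemma \ref{lem:rr}, applied to the tables $\z$ and $0$.

\textbf{Decay of the potential.} Since $V(\z^0)$ may be infinite, we track $\bu^\ell=\z^\ell-s^\ell\z^0$, which satisfies $\bu^0=0$ and $\bu^{\ell+1}=s\bu^\ell+\theta\w^\ell$. Let $U_\ell=\EE V(\bu^\ell)$, so that $U_0=0$. By convexity,
\begin{equation}\label{eq:U}
U_{\ell+1}\le sU_\ell+\theta\,\EE V(\w^\ell).
\end{equation}
By \eqref{eq:e4}, \eqref{eq:damp} and $\EE\|\w^\ell\|_n^2\le\EE\|\z^\ell\|_n^2$, we have $\theta s\,\EE V(\w^\ell)\le\EE\|\z^\ell\|_n^2-\EE\|\z^{\ell+1}\|_n^2$. Summing \eqref{eq:U} over $\ell<k$ thus gives
\[
U_k+\theta\sum_{\ell<k}U_\ell\le D^2/s .
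\]
By \eqref{eq:U} and \eqref{eq:e3}, $U_{\ell+1}\le U_\ell+\frac12\theta s^{2\ell}D^2$. Since $\theta\sum_{m\ge0}s^{2m}=\frac1{1+s}$, it follows that $U_k\le U_\ell+\frac12s^{2\ell}D^2$ for $\ell<k$. Therefore
\begin{equation}\label{eq:Uk}
(1+k\theta)\,U_k\le\frac{D^2}{s}+\frac{D^2}{2(1+s)}\le\frac{5D^2}{4s}.
\end{equation}

\textbf{Conclusion.} Suppose first that $k\theta\le2$. Then $(k+1)\theta s\le(2+\theta)(1-\theta)\le2$. By \eqref{eq:e1} and $R(0)=0$, we have $\EE\|R(\bar z^k)\|^2\le\frac43\EE\|\z^k\|_n^2\le\frac43D^2$. This implies \eqref{eq:goal}, because $\frac83<\frac{25}9$.

Now suppose that $k\theta>2$. Then $(1+k\theta)^2s^{2k}\le(1+k\theta)^2e^{-2k\theta}\le9e^{-4}<\frac5{24}$. We use $\|a+b\|^2\le\frac{10}9\|a\|^2+10\|b\|^2$ with $a=R(\bar u^k)$ and $b=R(\bar z^k)-R(\bar u^k)$. By \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:Uk},
\[
\EE\|R(\bar z^k)\|^2\le\frac{20}9U_k+\frac{40}3s^{2k}D^2
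\le\frac{25}{9}D^2\Big(\frac1{s(1+k\theta)}+\frac1{(1+k\theta)^2}\Big).
\]
With $c=(k+1)\theta$ we have $1+k\theta=c+s$. The bracket is thus at most $\frac1{s(c+s)}+\frac1{c(c+s)}=\frac1{cs}$, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
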